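# Rationale Thinning: Learning to Reason When Hints Wear Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Hints help a language model find correct responses that ordinary sampling misses. Rationale-Guided Policy Optimization (RGPO) distills these responses into the unguided policy, and its logarithmic learning-time guarantee assumes that the hint keeps working throughout training. We ask whether a hint that works for the base model survives its own distillation. In the decision model used to simulate RGPO, it need not. With small gradient steps, we construct a problem with base accuracy $p_0$ and initial hinted accuracy at least $1-p_0$ on which **every** hint scheduler needs $\Omega(1/p_0)$ rollouts. With natural-gradient steps, RGPO's scheduler can be exponentially slower than using no hints, and any scheduler that reveals few contiguous excerpts can need exponential time. We then introduce **rationale thinning**, which masks reference steps at random and discounts their odds after each accepted response. Combined with natural-gradient steps, it needs the hint to work only at initialization. For every verifier and every reference, correct or not, expected unguided accuracy averaged over $T$ rollouts is at least the initial hinted accuracy $s_0$ minus $O(d/T)$, where $d$ counts hinted decision types. On a single problem of length $L$, any fixed accuracy is reached in $O(\log(L/s_0)/s_0)$ rollouts.

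## 1 Introduction

Reinforcement learning with verifiable rewards stalls when all sampled responses are wrong. A common remedy is to show the model part of a reference solution. RGPO, proposed by Phan et al. [1], lets the current policy answer with such a hint, keeps verified improvements, and trains on them with the hint removed. In a model with two responses, Phan et al. prove that this takes $O(\log(1/p_0))$ visits, whereas GRPO [2] takes $\Omega(1/p_0)$. Their proof uses a *useful-hint condition*: sufficiently strong hints succeed with constant probability at every policy encountered before the target accuracy is reached.

Only the first of those policies can be tested before training. Guided and unguided responses share the same weights, so each update also changes the guide. This raises our question: **if a hint works for the base model, can it be scheduled so that it works until the model no longer needs it?**

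The difficulty is that the hint gets counted twice. Suppose that a reference has the right content in the wrong format, and that the model follows it only in part. The resulting mixture may pass the verifier. Distillation moves the policy toward this mixture, and the next guided rollout applies the hint again. The guided policy can then follow the reference too closely while the unguided policy still follows it too little. Both fail, and training stops. RGPO responds to unguided failure by revealing more of the reference, so it keeps the hint at full length.

We give a negative answer for gradient steps and a positive answer for natural-gradient steps. Our contributions are:

- We prove that hints wear out. Under gradient steps, even a scheduler that knows the verifier and the weights can need $\Omega(1/p_0)$ rollouts (Theorem 2). Under natural-gradient steps, hints made of $o(L/\log L)$ contiguous excerpts can need exponential time (Theorem 3).
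- We propose **rationale thinning** and prove that it keeps the hint useful, for arbitrary verifiers and with decisions shared across problems (Theorem 4). This gives logarithmic learning time with no assumption on the policies met during training (Theorem 5).
- We show that its decay rate is forced. Every other fixed thinning schedule that starts from the full hint takes exponential time on some problem (Proposition 6).

## 2 Related Work

**Guarantees for hinted training.** The closest result is the learning-time theorem of [1]. UFT [3] and PrefixRL [4] prove efficient learning when rollouts start from exact prefixes of a correct reference. We allow incorrect references and a model that follows them imperfectly. Their updates differ from ours, so the rates are not directly comparable. HiLL [5] bounds unguided success in terms of guided success at a fixed policy, and notes that static hints may lose their value as the policy changes. We are not aware of an earlier lower bound against all hint schedulers, or of a learning-time guarantee for self-generated guidance that assumes only initial hinted accuracy.

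**Failures of privileged guidance.** Zuin et al. [6] observe that coupling a self-distillation teacher too quickly to its student can reduce accuracy. Accuracy can also be non-monotone in hint length [7, 8]. Feng et al. [9] construct a perfect teacher that does not transfer because it uses information unavailable to the student. In our constructions the initial guided policy belongs to the student's own class, and the obstruction arises during training.

**Masking and fading.** Random masking of references is used for evaluation in [10]. SEARN [11] and SMILe [12] fade an expert geometrically, with analyses that take the mixing rate polynomially small in the horizon. The inverse-sigmoid curve of scheduled sampling [13] has the same shape as our rule. We determine its rate and its clock, and prove a guarantee for every step size. Our natural-gradient step is the linear reward-inaction update [14], also used in PBIL [15]. Monotonicity of expected payoff for teams of such learners goes back to Narendra and Wheeler [16].

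## 3 Background

### 3.1 The decision model

We use the shared decisions and the hint mechanism of the simulation in [1]. We omit its direct-answer mode and allow any verifier.

There are finitely many *decision types* $c$, each with a finite action set. A policy assigns a distribution $\pi_c$ to each type. For a problem $x\sim\mathcal D$, a response $y$ is built one decision at a time. The problem and the previous actions determine the next type or end the response. No type occurs twice in one response, but types may recur across problems. A verifier returns $R(x,y)\in\{0,1\}$.

A reference recommends an action $r_c$ for $d$ of the types. A *hint* reveals some of these types. At a revealed type, a guided rollout copies $r_c$ with probability $\rho\in(0,1)$ and otherwise samples from $\pi_c$. At other types it samples from $\pi_c$. A *chain* is a single problem with a fixed sequence of decisions, all covered by the reference.

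### 3.2 The RGPO training loop

A visit draws a problem, $K\ge0$ unguided rollouts and $K_g\ge1$ guided rollouts. Put $b=K+K_g$. If no unguided rollout is correct, the correct guided rollouts, if any, are *accepted* and used for one distillation step. If an unguided rollout is correct, an RL update may be made. Our lower bounds allow any such update. When all rollouts fail, the policy is unchanged.

RGPO's scheduler reveals the first $g/N$ of the reference. The level $g\in\{0,\dots,N\}$ starts at zero. It moves up by one when all unguided rollouts fail and down by one otherwise, staying within this range.

## 4 Methodology: Rationale Thinning

### 4.1 Problem setup

Let $\bar y_c$ be the empirical distribution of accepted actions at type $c$. We consider two distillation steps on the visited types:

$$\text{gradient:}\qquad \pi_c=\operatorname{softmax}(z_c),\quad z_c\leftarrow z_c+\eta(\bar y_c-\pi_c),$$

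$$\text{natural gradient:}\qquad \pi_c\leftarrow(1-\alpha)\pi_c+\alpha\bar y_c,\quad 0<\alpha<1.$$

The first is the supervised step of [1], with the loss weight absorbed into $\eta$. The second is the natural-gradient step for the same loss in probability coordinates. It minimizes $\alpha$ times the cross-entropy plus $(1-\alpha)\mathrm{KL}(\pi_c\|\cdot)$.

A *scheduler* is any rule for choosing hints. It may use the history, the weights and the verifier. Let $p_t$ be the unguided accuracy after $t$ visits, and let $T_\tau=\inf\{t:p_t\ge\tau\}$. Let $s_0$ be the accuracy of the base policy under the full hint.

### 4.2 Thinned rollout

Let $n_c$ count the accepted responses that have visited type $c$. Define $\rho_c$ by

$$\frac{\rho_c}{1-\rho_c}=(1-\alpha)^{n_c}\,\frac{\rho}{1-\rho}. \tag{1}$$

**Rationale thinning** reveals each covered type independently with probability $\rho_c/\rho$, so that its reference action is copied with probability $\rho_c$. It draws one guided rollout per visit and takes a natural-gradient step if that rollout is correct. Thus $K=0$ and $K_g=1$. As the hint disappears, the procedure becomes on-policy training on successes. Appendix A lists the steps.

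### 4.3 Why hints wear out

The simplest example is the *band instance*. It is a chain of $L$ binary decisions with a uniform base policy. A response is correct when its fraction of agreements with the reference is within $w$ of $(1+\rho)/2$. Hoeffding's inequality gives $s_0\ge1-2e^{-2w^2L}$.

**Proposition 1 (Any small-step optimizer stalls).** Let $\Delta=\frac{\rho(1-\rho)}{2(2-\rho)}$. Run RGPO's scheduler on the band instance, with any distillation rule that changes each probability by at most $\epsilon$ per step. Suppose that $N\epsilon\le\rho/4$ and $w+\epsilon<\Delta$, and put $\zeta=e^{-2(\Delta-w-\epsilon)^2L}$. Then $\Pr(T_\tau\le T)\le bT\zeta$ for every $\tau>\zeta$.

Take $\rho=0.7$ and $N=2$ as in [1], with $L=4096$, $w=0.03$ and $\epsilon=0.01$. Then $s_0>0.998$, but $\zeta<2\cdot10^{-6}$.

Under gradient steps, a better scheduler does not remove the problem.

**Theorem 2 (No scheduler suffices for gradient steps).** For every $\rho\in(0,1)$ there are $\eta_0,C>0$ with the following property. For every $p\in(0,1/4)$ there is a chain of at most $C\log(1/p)$ decisions, with a correct reference, $p\le p_0\le2p$ and $s_0\ge1-p$, on which every scheduler and every step size $0<\eta\le\eta_0$ satisfy

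$$\Pr(T_{1/2}\le T)\le2bp_0T,\qquad \mathbb E[T_{1/2}]\ge\frac1{4bp_0}.$$

This is the order of the lower bound that [1] proves for GRPO without hints. Changing only the optimizer is also insufficient. Call a verifier *monotone* if actions are labeled valid or invalid and making an action valid never turns a correct response into an incorrect one.

**Theorem 3 (Contiguous hints fail for natural-gradient steps).** For every $\rho\in(0,1)$ and $0<\alpha\le\rho/4$ there is $\kappa>0$ such that the following holds for infinitely many $L$ and every $p\in[0,1/4]$. There is a chain of $L+1$ binary decisions with a monotone verifier, $p\le p_0\le p+e^{-\kappa L}$ and $s_0\ge1-1/L$, on which:

(a) Every scheduler whose hints are unions of at most $\kappa L/\log L$ intervals satisfies
$$\Pr(T_{1/2}\le T)\le bT(p+e^{-\kappa L}).$$

(b) RGPO's scheduler satisfies
$$\Pr(T_{1/2}\le T)\le b(N+1)p+1/L+bTe^{-\kappa L}.$$

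### 4.4 Why thinning helps

Write $\beta_0=\alpha(1-\rho)$. Let $s_t$ be the success probability of a thinned rollout after $t$ visits, averaged over the problem and the random hint.

**Theorem 4 (The hint stays useful and transfers).** For every problem distribution, verifier, reference and base policy with $s_0>0$, rationale thinning satisfies:

(a) The process $1/s_t$ is a supermartingale, so $\Pr(\inf_t s_t\le\delta s_0)\le\delta$ for $0<\delta<1$. The first $n$ acceptances take at most $n/s_0$ visits in expectation.

(b) For every $T\ge1$,
$$\frac1T\sum_{t<T}\mathbb E[p_t]\ \ge\ s_0-\frac d{\beta_0T}.$$

Part (a) supplies, with high probability, the lasting usefulness that [1] assumes. The error term in (b) does not involve $p_0$, the number of actions or the number of problems. On a chain, thinning also improves on a weak hint.

**Theorem 5 (Learning time).** On any chain of $L$ decisions with $s_0>0$, the unguided accuracy $p^{(2n)}$ after $2n$ acceptances satisfies

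$$\mathbb E\big[1-p^{(2n)}\big]\le3Le^{-\beta_0^2n/2}+\frac{24\log(1/s_0)}{\beta_0^3\,n}.$$

Consequently, for fixed $\alpha,\rho,\tau,\delta\in(0,1)$, with probability at least $1-\delta$,

$$T_\tau=O\!\left(\frac{\log(2L/s_0)}{s_0}\right).$$

Both statements also hold without hints, with $\rho=0$ and $s_0=p_0$.

The dependence on $d$ and on $\log L$ is necessary for this update (Appendix B.6). So is the rate in (1).

**Proposition 6 (Uniqueness).** Fix $\alpha$, $\rho$ and a sequence $\rho^{(n)}\in[0,\rho]$ with $\rho^{(0)}=\rho$. Suppose that, after $n$ natural-gradient steps, each decision is revealed independently with probability $\rho^{(n)}/\rho$. If the sequence differs from (1) at any index, then for some $w>0$ the band instances have $s_0\to1$ and $\mathbb E[T_{1/2}]=e^{\Omega(L)}$.

## 5 Controlled Comparison

The instance behind Theorem 3 models a rationale with the right content and the wrong format. Let $w=\rho^2(1-\rho)/32$. For large $\ell$, put $B=\lceil e^{w^2\ell/2}\rceil$ and $L=2\ell B$, so that $B=\Theta(L/\log L)$.

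**Setup.** The chain has one *lucky* decision followed by $B$ sections. Each section has $\ell$ *content* decisions and $\ell$ *format* decisions. The base policy picks the valid action with probability $p$ at the lucky decision, $1/2$ at content decisions and $1$ at format decisions. The reference is valid exactly at the content decisions. A response passes the *main test* if:

- in every section, at least a fraction $(1+\rho)/2-w$ of the content actions are valid; and
- the fraction $F$ of all format actions that are valid is at least $1-\rho-w$.

It is correct if it passes the main test, or if the lucky action and all format actions are valid. Unlike the verifier simulated in [1], this one tolerates some mistakes, so copied mistakes can enter the training data.

**Results.** The table gives the visits needed to reach accuracy $1/2$ with probability $0.9$, using natural-gradient steps and fixed $\alpha\le\rho/4$, $b$ and $N$. Every entry follows from Theorems 3 and 5. We ran no experiments.

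| Guidance | $p=0$ | $p=1/L$ |
|---|---|---|
| None | $e^{\Omega(L)}$ | $O(L\log L)$ |
| RGPO's scheduler | $e^{\Omega(L)}$ | $e^{\Omega(L)}$ |
| Any scheduler with at most $\kappa L/\log L$ intervals | $e^{\Omega(L)}$ | $\Omega(L)$ |
| **Rationale thinning** | $O(\log L)$ | $O(\log L)$ |

In the last column, a nearly perfect hint under RGPO's scheduler turns a nearly linear learning time into an exponential one, although every distilled response is correct.

## 6 Conclusion

Distilling hinted successes can make the hint fail before the model can succeed alone. In the decision model, neither a better scheduler nor natural-gradient steps alone prevent this. Natural-gradient steps combined with rationale thinning do prevent it, for every verifier and reference. The rule that works withdraws the hint at the rate at which the policy absorbs it.

## A Method Details

**Algorithm 1 (Rationale thinning).** Set $o_c=\rho/(1-\rho)$ for covered types and $o_c=0$ for the others. At each visit:

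1. Draw $x\sim\mathcal D$.
2. Reveal each type independently with probability $\rho_c/\rho$, where $\rho_c=o_c/(1+o_c)$.
3. Sample one guided response $y$.
4. If $R(x,y)=1$, set $\pi_c\leftarrow(1-\alpha)\pi_c+\alpha\delta_{y_c}$ and $o_c\leftarrow(1-\alpha)o_c$ for every type visited by $y$.

Here $y_c$ is the action taken at $c$, and $\delta_a$ is the point mass at $a$.

## B Theoretical Analysis

We use Hoeffding's inequality [17] in the following form. An average of $n$ independent variables, each in an interval of length $r$, deviates from its mean by at least $w$ in a given direction with probability at most $e^{-2w^2n/r^2}$.

The lower bounds share one argument. We designate some rollouts as *exceptional*, always including the correct unguided ones. No RL update occurs before the first exceptional rollout. Suppose that, until then, a fresh guided or unguided rollout is exceptional with conditional probability at most $\zeta<\tau$. Then $p_t\le\zeta$ during that period. A union bound and summation of the tail probabilities give

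$$\Pr(T_\tau\le T)\le bT\zeta,\qquad \mathbb E[T_\tau]\ge\sum_{T\ge0}(1-bT\zeta)_+\ge\frac1{2b\zeta}. \tag{2}$$

Sections B.1–B.3 work before the first exceptional rollout.

### B.1 The band instance

Put $a_\star=(1+\rho)/2$, and let $m$ be the average of $\pi_j(r_j)$ over the $L$ decisions. The expected agreement fraction is $m$ without a hint and $\rho+(1-\rho)m$ with the full hint.

**Proof of Proposition 1.** Let $m_\star=a_\star-\Delta$. The definition of $\Delta$ gives

$$\rho+(1-\rho)m_\star=a_\star+\Delta,\qquad m_\star-\tfrac12\ge\rho/4\ge N\epsilon.$$

Call a correct rollout exceptional if it is unguided or is drawn while $m>m_\star-\epsilon$. Steps then occur only while $m\le m_\star-\epsilon$, so $m\le m_\star$ throughout. An unguided rollout therefore succeeds with probability at most $e^{-2(\Delta-w)^2L}\le\zeta$.

Reaching $m>m_\star-\epsilon$ takes at least $N$ visits, so by then the scheduler gives the full hint. The guided agreement fraction has mean at least $a_\star+\Delta-\epsilon$, and guided success has probability at most $\zeta$. Apply (2). ∎

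**Proof of Proposition 6.** Every accepted response lies in the band. After $n$ steps, therefore,

$$\big|m-a_\star+(1-\alpha)^n\rho/2\big|\le w.$$

The guided agreement indicators are independent, and their average has mean $\rho^{(n)}+(1-\rho^{(n)})m$. This is within $w$ of $a_\star+D_n$, where

$$D_n=\tfrac12\left[\rho^{(n)}(1-\rho)-(1-\rho^{(n)})(1-\alpha)^n\rho\right].$$

Equation (1) holds at $n$ exactly when $D_n=0$. Choose $n$ with $D_n\ne0$, and set $w=\frac13\min\{|D_n|,(1-\alpha)^n\rho/2\}$. Call a correct rollout exceptional if it is unguided or is drawn after $n$ steps. In either situation its mean agreement is at least $2w$ from $a_\star$. Thus (2) applies with $\zeta=e^{-2w^2L}$. ∎

### B.2 Gradient steps under an arbitrary scheduler

A hint changes the weight of the reference action but preserves the ratio of any two other actions. Gradient steps distort that ratio.

**Proof of Theorem 2.** Set

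$$\eta_0=\frac{\rho(1-\rho)}{320},\qquad w=\eta_0^2,\qquad L=\left\lceil\frac{\log(6/p)}{2w^2}\right\rceil.$$

*The instance.* Take $L$ decisions with actions $0,1,2$, base probabilities $(\frac14,\frac12,\frac14)$ and reference action $0$. Under the full hint, the initial action distribution is

$$q=\left(\tfrac{1+3\rho}4,\ \tfrac{1-\rho}2,\ \tfrac{1-\rho}4\right).$$

Add one binary decision whose non-reference action, called lucky, has base probability $p$. A response is correct if it is lucky, equals the reference, or passes the *frequency test*: each of its three action frequencies is within $w$ of the corresponding entry of $q$. Hence $p_0\ge p$ and $s_0\ge1-6e^{-2w^2L}\ge1-p$.

Let $n_\star=\lceil\eta_0/\eta\rceil$. Call a rollout exceptional if it is lucky, equals the reference, or passes the frequency test while unguided or after $n_\star$ steps. Then at most $n_\star$ steps occur. All use responses that pass the frequency test and are not lucky, so the lucky probability stays at most $p$.

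*The policy after $n\le n_\star$ steps.* Put $\sigma=n\eta\le2\eta_0$. Each logit has moved by at most $\sigma$. Since

$$\sum_{a'}\left|\frac{\partial\pi_j(a)}{\partial z_j(a')}\right|=2\pi_j(a)(1-\pi_j(a))\le\tfrac12,$$

each probability has moved by at most $\sigma/2$. Let $u_j$ be the change in $z_j(2)-z_j(1)$, so $|u_j|\le2\sigma$. Each step increases the average $\bar u$ by at least

$$\eta\left[-\tfrac{1-\rho}4-2w+\tfrac14-2\eta_0\right]\ge\eta\rho/8.$$

Therefore $\bar u\ge\rho\sigma/8$.

Suppose that a hint hides a fraction $h$ of the $L$ decisions. The expected frequency of action $0$ is at most

$$q(0)-\tfrac34\rho h+\sigma/2. \tag{3}$$

For $h=1$ this is at most $q(0)-2w$. So an unguided rollout passes the frequency test with probability at most $e^{-2w^2L}$.

*Every hint fails after $n_\star$ steps.* Now $\eta_0\le\sigma\le2\eta_0$. If $h\ge2\sigma/\rho$, then (3) is at most $q(0)-\sigma\le q(0)-2w$, and the same probability bound holds.

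If $h<2\sigma/\rho$, consider $X_j=2\cdot\mathbf1\{y_j=2\}-\mathbf1\{y_j=1\}$. Its mean at a hidden decision is

$$x_j=\pi_j(1)(e^{u_j}-1)\ge\pi_j(1)u_j\ge\max\{u_j/2-\sigma^2,\ -2\sigma\}.$$

Its mean at a revealed decision is $(1-\rho)x_j$. The average $\bar X$ therefore satisfies

$$\mathbb E\bar X\ge(1-\rho)\left(\frac{\rho\sigma}{16}-\sigma^2\right)-2\sigma\rho h\ge20\eta_0\sigma-5\sigma^2\ge10w.$$

Passing the frequency test requires $\bar X\le3w$, because $2q(2)=q(1)$. This has probability at most $e^{-2(7w)^2L/9}\le e^{-2w^2L}$.

Finally, under any hint a rollout equals the reference with probability at most

$$(q(0)+\eta_0)^L\le e^{-(1-\rho)L/2}\le e^{-2w^2L}.$$

Each rollout is thus exceptional with probability at most $p+2e^{-2w^2L}\le2p$. This gives $p_0\le2p$, and (2) completes the proof. ∎

The lucky decision only sets the value of $p_0$. Without it, the same proof gives learning time $e^{\Omega(L)}=p_0^{-\Omega(1)}$.

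### B.3 Natural-gradient steps under contiguous hints

**Proof of Theorem 3.** Use the instance of Section 5, whose verifier is monotone. Under the full hint, the base policy fails the main test with probability at most $(B+1)e^{-2w^2\ell}$. This is at most $1/L$ for large $\ell$. Also $p_0\ge p$. Choose $\kappa$ small enough that, for large $\ell$,

$$\kappa L/\log L\le wB/2,\qquad e^{-w^3L}+e^{-\alpha\rho L/4}\le e^{-\kappa L}.$$

Let $f$ be the policy's average probability of a valid format action. Initially $f=1$. Call a rollout exceptional if:

1. its lucky action and all its format actions are valid; or
2. it passes the main test, and either it is unguided or $F>(1-\rho)f+3w$.

*Only a few steps can occur.* Every accepted, unexceptional response satisfies

$$1-\rho-w\le F\le(1-\rho)f+3w.$$

A step therefore requires $f\ge1-4w/(1-\rho)=1-\rho^2/8$. It lowers $f$ by at least $\alpha(\rho f-3w)\ge\alpha\rho/2$. After $n$ steps, $f\le1-n\alpha\rho/2$, so a further step requires $n\alpha\le\rho/4$. Since $\alpha\le\rho/4$, we always have $n\alpha\le\rho/2$. Every content decision consequently has valid probability at most

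$$1-(1-\alpha)^n/2\le1/2+\rho/4.$$

*Exceptions of the second kind.* A hint with at most $wB/2$ intervals partly reveals at most $wB$ sections. A completely hidden section meets its content requirement with probability at most $e^{-2\ell(\rho/4-w)^2}\le e^{-2\ell w^2}$. If at least $wB$ sections are completely hidden, independence bounds the probability of passing the main test by $e^{-w^3L}$. This case includes unguided rollouts.

Otherwise all but at most $2wB$ sections are completely revealed, so $\mathbb EF\le(1-\rho)f+2w$. There are $L/2$ format decisions, and hence

$$\Pr\big(F>(1-\rho)f+3w\big)\le e^{-w^2L}\le e^{-w^3L}.$$

*Exceptions of the first kind.* Hints can only lower their probability. It is at most $p$ before the first step. Afterwards, the AM–GM inequality bounds it by $f^{L/2}\le e^{-\alpha\rho L/4}$.

Thus a rollout is exceptional with probability at most $p+e^{-\kappa L}$ before the first step and at most $e^{-\kappa L}$ afterwards. This proves the bound on $p_0$, and (2) gives (a).

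For (b), suppose that no step occurs in the first $N$ visits. Visit $N+1$ then uses the full hint with the base policy, so a guided rollout passes the main test with probability at least $1-1/L$. Outside an event of probability $1/L$, a step or an exception therefore occurs within $N+1$ visits. The term $p$ is needed only for these visits, and a union bound gives (b). ∎

### B.4 The guided policy under thinning

Since no type repeats within a response, a thinned rollout follows the policy

$$q_c=\rho_c\delta_{r_c}+(1-\rho_c)\pi_c.$$

For uncovered types, $q_c=\pi_c$. Primes denote values after an acceptance.

**Lemma 7 (No double counting).** Let $\beta_c=\alpha/(1+(1-\alpha)o_c)$, which lies in $[\beta_0,\alpha]$. If the accepted response takes action $a$ at $c$, then

$$q_c'=(1-\beta_c)q_c+\beta_c\delta_a,\qquad \rho_c'=(1-\beta_c)\rho_c.$$

**Proof.** We have $q_c=(o_c\delta_{r_c}+\pi_c)/(1+o_c)$ and

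$$q_c'=\frac{(1-\alpha)(o_c\delta_{r_c}+\pi_c)+\alpha\delta_a}{1+(1-\alpha)o_c},\qquad 1-\beta_c=\frac{(1-\alpha)(1+o_c)}{1+(1-\alpha)o_c}.$$

Both identities follow. The bound $\beta_c\ge\beta_0$ follows from $1+o_c\le1/(1-\rho)$. ∎

The guided policy therefore evolves exactly as if it were trained on its own successes.

**Lemma 8 (Cost of the next success).** Suppose that the guided accuracy is $s>0$. Conditional on an acceptance, $\mathbb E[1/s']\le1/s$, and hence $\mathbb E[s']\ge s$.

**Proof.** Let $\mu$ be the law of a guided pair $\omega=(x,y)$ conditioned on success. Accepting $\omega$ multiplies the probability of any pair $\tilde\omega=(\tilde x,\tilde y)$ by

$$M(\omega,\tilde\omega)=\prod_c\big(1+\beta_ck_c(\omega,\tilde\omega)\big).$$

Here $k_c=\mathbf1\{y_c=\tilde y_c\}/q_c(y_c)-1$ if both responses visit $c$, and $k_c=0$ otherwise. The update does not change the support of any $q_c$. Therefore

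$$s'/s=Q(\omega):=\mathbb E_{\tilde\omega\sim\mu}M(\omega,\tilde\omega).$$

The kernel $M$ is symmetric and has positive entries. Each $k_c$ is the Gram kernel of the vectors

$$\left(\frac{\mathbf1\{y_c=a\}-q_c(a)}{\sqrt{q_c(a)}}\right)_{a:\,q_c(a)>0},$$

with the zero vector assigned to responses that do not visit $c$. Entrywise products of positive semidefinite kernels are positive semidefinite. Expanding the product thus shows that $M-1$ is positive semidefinite.

For independent $\omega,\tilde\omega\sim\mu$ and $\varphi=1/Q$, it follows that

$$(\mathbb E\varphi)^2\le\mathbb E\big[M\,\varphi(\omega)\varphi(\tilde\omega)\big]\le\mathbb E\left[M\,\frac{\varphi(\omega)^2+\varphi(\tilde\omega)^2}2\right]=\mathbb E[Q\varphi^2]=\mathbb E\varphi.$$

Hence $\mathbb E[1/Q]\le1$. The second claim follows from Jensen's inequality. ∎

### B.5 Transfer to the unguided policy

**Proof of Theorem 4.** A failed visit changes nothing, so Lemma 8 makes $1/s_t$ a supermartingale. The maximal inequality for nonnegative supermartingales gives the probability bound. At guided accuracy $s$, the next acceptance takes $1/s$ visits in conditional expectation. By Lemma 8, each of the first $n$ waiting times has mean at most $1/s_0$. This proves (a).

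For (b), the probability of producing a given response without copying any reference action is at most its unguided probability. Conditional on the current state, therefore,

$$s_t-p_t\le\Pr(\text{the next rollout succeeds and copies at least once}). \tag{4}$$

Given a response that takes $r_c$ at a covered type $c$, the probability that this action was copied is $\gamma_c=\rho_c/q_c(r_c)\le1$. Charge $\gamma_c$ to type $c$ whenever such a response is accepted. By a union bound, the right side of (4) is at most the expected total charge at that visit.

Lemma 7 shows how $\gamma_c$ changes. If the accepted action is $r_c$, then $q_c'(r_c)\ge q_c(r_c)$, so $\gamma_c'\le(1-\beta_0)\gamma_c$. Any other action multiplies both $\rho_c$ and $q_c(r_c)$ by $1-\beta_c$, leaving $\gamma_c$ unchanged. Each type is thus charged at most $\sum_{k\ge0}(1-\beta_0)^k=1/\beta_0$ over the whole run. Hence

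$$\sum_{t<T}\mathbb E[s_t-p_t]\le d/\beta_0.$$

Lemma 8 gives $\mathbb Es_t\ge s_0$, which proves (b). ∎

### B.6 Learning time on a chain

On a chain, $q$ is a product distribution and all decisions share the same $\beta\ge\beta_0$. Let $\mu$ be $q$ conditioned on success, and define

$$X(y)=\sum_{j=1}^L\big(1-q_j(y_j)\big),\qquad V=\mathbb E_qX,\qquad W=\mathbb E_\mu X,\qquad G=\mathbb E_\mu\log\frac{s'}s.$$

**Lemma 9 (Progress per acceptance).** We have $G\ge0$ and

$$1-s\le\tfrac54V+\frac{4G}{\beta^2},\qquad \mathbb E_\mu V'\le\left(1-\frac{\beta^2}2\right)V+\frac{8G}\beta.$$

**Proof.** Let $P$ be the noise operator that independently keeps each coordinate with probability $\sqrt\beta$ and otherwise resamples it from $q_j$ [18]. It is self-adjoint in $L^2(q)$, and $P^2$ is the same operator with retention probability $\beta$.

Put $\psi=d\mu/dq=R/s$. By Lemma 7, accepting $y$ gives $s'/s=P^2\psi(y)$. Let $\nu=\mu P$, whose density with respect to $q$ is $P\psi$. Jensen's inequality gives

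$$G=\mathbb E_\mu\log P(P\psi)\ge\mathbb E_\nu\log P\psi=\mathrm{KL}(\nu\|q)\ge0.$$

Now $\mathbb E_\nu X=V+\sqrt\beta\,(W-V)$. Under $q$, the variable $X$ is a sum of independent variables in $[0,1]$. For $0\le\theta\le1$, therefore,

$$\log\mathbb E_qe^{\theta X}\le(e^\theta-1)V\le(\theta+\theta^2)V.$$

The variational inequality $\mathrm{KL}(\nu\|q)\ge\theta\,\mathbb E_\nu X-\log\mathbb E_qe^{\theta X}$ yields $G\ge\theta\sqrt\beta\,(W-V)-\theta^2V$. Taking $\theta=\beta^{3/2}/4$ gives

$$W\le(1+\beta/4)V+4G/\beta^2. \tag{5}$$

For independent $Y\sim\mu$ and $Y'\sim q$, the expected number of disagreements is $W$. If there are none, $Y'$ is correct. Thus $1-s\le W$, and (5) gives the first inequality.

Finally, $V=\sum_j(1-\|q_j\|_2^2)$. Expanding the update in Lemma 7 gives

$$\mathbb E_\mu V'=(1-\beta)^2V+2\beta(1-\beta)W.$$

Substituting (5) gives the second inequality. ∎

**Proof of Theorem 5.** Index the process by acceptances. Let $\bar V_i$ and $\bar G_i$ be the expectations of $V$ and $G$ after $i$ acceptances, and put $\Lambda=\log(1/s_0)$. Telescoping gives $\sum_i\bar G_i\le\Lambda$. Since $\bar V_0\le L$, iterating the second inequality of Lemma 9 and summing gives

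$$\sum_{i=n}^{2n-1}\bar V_i\le nLe^{-\beta_0^2n/2}+\frac{16\Lambda}{\beta_0^3}.$$

By Lemma 8, $\mathbb E[1-s^{(i)}]$ is nonincreasing in $i$. Averaging the first inequality of Lemma 9 over $n\le i<2n$ therefore gives

$$\mathbb E\big[1-s^{(2n)}\big]\le\tfrac54Le^{-\beta_0^2n/2}+\frac{24\Lambda}{\beta_0^3\,n}.$$

By (4) and Lemma 7,

$$s^{(2n)}-p^{(2n)}\le L(1-\beta_0)^{2n}\le Le^{-\beta_0^2n/2}.$$

Adding these bounds proves the first statement.

Choose $n=O(\log(2L/s_0))$ so that the bound is at most $\delta(1-\tau)/2$. By Markov's inequality, $p^{(2n)}<\tau$ with probability at most $\delta/2$. By Theorem 4(a) and Markov's inequality, the $2n$ acceptances take more than $4n/(\delta s_0)$ visits with probability at most $\delta/2$. This proves the second statement. Without hints, the same proof applies with $o_c=0$. ∎

**Tightness.** Consider any scheduler with $K=0$ and natural-gradient steps.

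For Theorem 4, take $d$ equally likely problems, each with one decision of its own type. Let the reference action be the only correct one and have base probability zero. Then $s_0=\rho$ and $p_t\le\alpha t/d$, so reaching $s_0/2$ takes at least $\rho d/(2\alpha)$ visits.

For Theorem 5, take a uniform binary chain whose verifier checks that the response has the parity of the reference, so $s_0\ge1/2$. After $n$ steps, each decision retains weight $(1-\alpha)^n$ on the uniform distribution. Accuracy is then at most $\frac12+\frac12e^{-L(1-\alpha)^n}$, so any fixed $\tau>1/2$ requires $n=\Omega(\log L)$.

## C Limitations

All results concern the decision model, and we have not tested thinning on a language model. The upper bounds use natural-gradient steps, a known $\rho$, and one recommendation per decision type. They cover Algorithm 1 and not its combination with a simultaneous GRPO update. With several problems, they guarantee the initial hinted accuracy rather than optimal accuracy.

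The lower bounds are worst-case statements, and the constants in Theorems 2 and 3 require very long responses. They concern online training in which the current policy is the guide and copies imperfectly. They do not apply to a frozen guide, to repeated replay of an accepted response, or to exactly forced prefixes. They are consistent with the theorem of [1], and show that its useful-hint condition cannot be replaced by a check on the base model when responses have many decisions.
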